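# The Price of Transitivity in State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A transitive state abstraction is easy to compute, but it can be much larger than the best approximate abstraction. Abel et al. (2018) show that bucketing optimal action values costs a factor of at most $2^{|\mathcal A|}$ in size, relative to the smallest abstraction that keeps these values within $\varepsilon$. We determine how far this factor can be reduced. We consider all transitive predicates on $Q^*$-vectors whose abstract MDPs yield policies with value loss at most $\tau$. For rewards in $[0,1]$ and fixed parameters with $(1-\gamma)\tau+\varepsilon\le 1/2$, the best factor is $(1+1/n)^{|\mathcal A|}$ up to a multiple of $O(|\mathcal A|)$, where $n=\lceil(1-\gamma)\tau/\varepsilon\rceil$. If also $\gamma>1/2$ and $(1-\gamma)\tau/\varepsilon$ is not an integer, it is $\Theta(|\mathcal A|(1+1/n)^{|\mathcal A|})$. The predicate attaining the upper bound is built at random and can be evaluated in polynomial time. Our proofs also determine the optimal bound in the neighborhood Sperner lemma on the cube, up to a factor independent of the dimension.

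## 1. Introduction

State abstraction lets a reinforcement learning agent replace a large decision problem with a small one. A standard approach merges states whose optimal action values differ by at most $\varepsilon$ (Abel et al., 2016). This relation is not transitive, so the agent must solve a clustering problem to use it.

Abel, Arumugam, Lehnert and Littman (2018) propose *transitive* predicates to avoid this step in lifelong learning. Their predicate rounds each action value to a bucket of width $\varepsilon$. It retains the value-loss guarantee $2\varepsilon/(1-\gamma)^2$, and their Theorem 3.3 shows that it uses at most $2^{|\mathcal A|}$ times as many abstract states as the best clustering.

Bucketing is only one transitive predicate. Another might use classes of any shape, and might merge states with very different action values when doing so is harmless. We ask how well *any* transitive predicate on action values can compress, given only a limit $\tau$ on the loss incurred by solving the abstract MDP.

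Let $n=\lceil(1-\gamma)\tau/\varepsilon\rceil$, with rewards in $[0,1]$. We make two main contributions:

1. **A better predicate.** We construct a transitive predicate with loss at most $\tau$ and size ratio $O(|\mathcal A|(1+1/n)^{|\mathcal A|})$. At the loss guarantee of Abel et al., the base of the exponential falls from $2$ to at most $1+(1-\gamma)/2$.
2. **A matching lower bound.** If $(1-\gamma)\tau+\varepsilon\le1/2$, every transitive predicate on $Q^*$-vectors with loss at most $\tau$ has ratio at least $(1+1/n)^{|\mathcal A|-1}$. The extra factor $|\mathcal A|$ is necessary too, provided $\gamma>1/2$ and $(1-\gamma)\tau/\varepsilon$ is not an integer.

The optimal base therefore descends in steps, through $2,\frac32,\frac43,\dots$, as the permitted loss grows.

Section 3.1 solves the coloring problem behind these results, improving a theorem of Vander Woude et al. (2023a). Section 3.2 applies the solution to state abstraction. Section 4 gives examples.

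## 2. Background

A Markov Decision Process (MDP) $M=\langle\mathcal S,\mathcal A,\mathcal R,\mathcal T,\gamma\rangle$ has finite state and action sets, rewards $\mathcal R(s,a)\in[0,1]$, and transition probabilities $\mathcal T(s,a,s')$. We assume $\gamma\in(0,1)$ and $|\mathcal A|\ge2$. We write $V^\pi$ for the value of a policy and $V^*,Q^*$ for the optimal value functions. The *$Q^*$-vector* of $s$ is $Q^*(s,\cdot)\in\mathbb R^{\mathcal A}$. A state is *absorbing* if every action returns to it.

### 2.1. State Abstraction

An abstraction $\phi$ partitions $\mathcal S$ into abstract states. A weighting $w$ gives a probability distribution on each part. Together they define the abstract MDP (Li et al., 2006):

$$\mathcal R_\phi(c,a)=\sum_{s\in c}w(s)\mathcal R(s,a),\qquad \mathcal T_\phi(c,a,c')=\sum_{s\in c}\sum_{s'\in c'}w(s)\mathcal T(s,a,s').$$

We denote its optimal value functions by $V_\phi,Q_\phi$. Its policies act in $M$ through $\phi$.

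For $\varepsilon>0$, let $\mathcal S_\varepsilon(M)$ be a smallest partition in which the $Q^*$-vectors of each part have $\ell_\infty$-diameter at most $\varepsilon$.

**Definition 1** (Transitive $Q^*$-Predicate): *For fixed $\mathcal A$ and $\gamma$, a transitive $Q^*$-predicate is an equivalence relation $p$ on $\mathbb R^{\mathcal A}$. We call its classes colors. In each MDP, the abstraction $\phi_p$ merges exactly those states whose $Q^*$-vectors have the same color.*

We impose no regularity or computability condition on $p$. All the predicates in Table 1 of Abel et al. (2018) depend only on $Q^*$-vectors. Some such restriction is needed, since membership in the same part of $\mathcal S_\varepsilon(M)$ is itself a transitive relation if the predicate may inspect all of $M$.

**Definition 2** (Loss and Ratio): *The predicate $p$ has loss at most $\tau$ if, for every MDP and weighting, every optimal policy $\pi$ of the abstract MDP satisfies $V^*(s)-V^\pi(s)\le\tau$ at every state. Its ratio is*

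$$\rho_\varepsilon(p)=\sup_M\frac{|\phi_p(\mathcal S)|}{|\mathcal S_\varepsilon(M)|}.$$

These are the two quantities that Abel et al. (2018) bound for bucketing. Table 1 compares their guarantees with ours.

| Abstraction | Loss guarantee | Ratio guarantee | Transitive |
|---|---|---|---|
| Best $\varepsilon$-clustering | $2\varepsilon/(1-\gamma)^2$ | $1$ | no |
| Buckets of width $\varepsilon$ | $2\varepsilon/(1-\gamma)^2$ | $2^{\lvert\mathcal A\rvert}$ | yes |
| This paper, any fixed $n\ge1$ | $n\varepsilon/(1-\gamma)$ | $O(\lvert\mathcal A\rvert(1+1/n)^{\lvert\mathcal A\rvert})$ | yes |

Table 1: Guarantees for fixed $\gamma$. The first two rows are from Abel et al. (2016; 2018).

Hutter (2016) also discretizes $Q^*$, in order to bound the absolute number of abstract states. He presents an example, due to Leike, showing that a common optimal action and similar values $V^*$ do not ensure small loss. Majeed and Hutter (2021) repair this by also recording the set of nearly optimal actions, which takes $|\mathcal A|2^{|\mathcal A|-1}$ labels per value bucket. Our construction for $n=1$ is essentially theirs, and our loss analysis follows theirs. For larger $n$, we exploit the freedom in deciding which actions to record.

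### 2.2. Colorings of the Cube

Call a coloring of $[0,1]^k$ or $\{0,\dots,n\}^k$ *admissible* if no color meets two opposite faces. Let $K(k,\alpha)$ be the largest integer such that every admissible coloring of $[0,1]^k$ has at least that many colors in some open $\ell_\infty$-ball of radius $\alpha$.

The neighborhood Sperner, or KKM–Lebesgue, theorem of Vander Woude et al. (2023a) states that

$$K(k,\alpha)\ge\Big(1+\frac{\alpha}{1+\alpha}\Big)^k.\tag{1}$$

For partitions of $\mathbb R^k$ into sets of diameter at most one, they obtain $(1+2\alpha)^k$ (Vander Woude et al., 2023b). To our knowledge, (1) is the best earlier lower bound on the cube for fixed $\alpha\le1/2$ and large $k$, and the correct base was unknown.

## 3. Theory

We begin with colorings and then turn to abstractions. Throughout, $\mu=1+1/n$. The Appendix contains the proofs.

### 3.1. Optimal Colorings

For $z\in\{1,\dots,n\}^k$, define the *cell* $Z(z)=\prod_i\{z_i-1,z_i\}$.

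**Theorem 3.1** (Colors per Cell). *In every admissible coloring of $\{0,\dots,n\}^k$, the average number of colors in a cell is at least $\mu^k$.*

As in Vander Woude et al. (2023a), the proof pushes each color toward the faces it avoids. On the grid, a direct count replaces their use of the Brunn–Minkowski inequality.

Cutting every coordinate at a fixed threshold attains this average, but leaves one cell with $2^k$ colors. We can make all cells nearly optimal at once.

**Theorem 3.2** (Balanced Coloring). *Let $\beta\in(0,1)$ and $C_{n,\beta}=19(n+1)^4\lceil\log_2(2n/\beta)\rceil$. There is a random map $\sigma:\{0,\dots,n\}^k\to\{0,1\}^k$ with the following properties.*

1. *Always, $x_i=0$ implies $\sigma_i(x)=0$, and $x_i=n$ implies $\sigma_i(x)=1$.*
2. *With probability at least $1-\beta$, every cell has at most $C_{n,\beta}\,\mu^k$ colors.*
3. *The map can be sampled and evaluated in time polynomial in $k$, $n$ and $\log(1/\beta)$.*

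Each threshold is a hash of the outcomes of the earlier comparisons. This combines two familiar ideas: shifted grids (Hochbaum and Maass, 1985) and tilings with staggered layers (Vander Woude et al., 2022). The new feature is that the worst cell is within a factor of the optimum that does not grow with $k$.

**Corollary 3.2.1** (Sharp Neighborhood Sperner Bound). *For $0<\alpha\le1/2$ and $n=\lfloor1/(2\alpha)\rfloor+1$,*

$$(1+1/n)^k\le K(k,\alpha)\le C_{n,1/2}\,(1+1/n)^k.$$

Since $\alpha/(1+\alpha)<1/n<2\alpha$, this strictly improves the base in (1). It also shows that the bound $(1+2\alpha)^k$ fails on the cube for every fixed $\alpha\le1/2$ and large $k$.

### 3.2. Transitive State Abstractions

Fix $\varepsilon,\tau>0$ and put

$$\theta=(1-\gamma)\tau,\qquad n=\lceil\theta/\varepsilon\rceil,\qquad \xi=\theta-(n-1)\varepsilon\in(0,\varepsilon].$$

Call $V^*(s)-Q^*(s,a)$ the *gap* of $a$ at $s$. An abstract state is dangerous if some action has a tiny gap at one member and a gap above $\theta$ at another. These two conditions play the role of opposite faces, and about $n$ steps of size $\varepsilon$ separate them.

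**Theorem 3.3** (Upper Bound). *There is a random transitive $Q^*$-predicate $p$ that always has loss at most $\tau$ and, with probability at least $1-\beta$, satisfies*

$$\rho_\varepsilon(p)\le\frac{4\varepsilon\,C_{n,\beta}}{(1-\gamma)\xi}\;|\mathcal A|\,\mu^{|\mathcal A|}.$$

*Sampling $p$ and computing the color of a given $Q^*$-vector take a number of operations polynomial in $|\mathcal A|$, $n$ and $\log(1/\beta)$.*

One successful draw works for all MDPs. In particular, a deterministic predicate with these guarantees exists, and a lifelong agent can use it in every task.

**Theorem 3.4** (Lower Bound). *Suppose $\theta+\varepsilon\le1/2$. Every transitive $Q^*$-predicate with loss at most $\tau$ satisfies*

$$\rho_\varepsilon(p)\ge\mu^{|\mathcal A|-1}.$$

The remaining factor $|\mathcal A|$ in Theorem 3.3 comes from recording an optimal action. Our next result shows that this cost is unavoidable away from the jumps of $n$, once $\gamma>1/2$.

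**Theorem 3.5** (Exact Order). *Fix $\gamma>1/2$, $\varepsilon$ and $\tau$ such that $\theta+\varepsilon\le1/2$ and $\theta/\varepsilon$ is not an integer. The infimum of $\rho_\varepsilon(p)$ over transitive $Q^*$-predicates with loss at most $\tau$ is*

$$\Theta\big(|\mathcal A|\,(1+1/n)^{|\mathcal A|}\big),$$

*with constants depending only on $\gamma,\varepsilon,\tau$.*

Both lower bounds use only deterministic MDPs and uniform weightings. They hold however ties between optimal abstract actions are broken.

## 4. Examples

**A small coloring.** Take $k=n=2$. Let $\sigma_1$ record whether $x_1\ge1$. If it is $0$, let $\sigma_2$ record whether $x_2\ge1$. Otherwise, let $\sigma_2$ record whether $x_2\ge2$. Every cell has at most three colors, matching the bound $\lceil9/4\rceil$ from Theorem 3.1. Fixed thresholds would put four colors in one cell.

**The tradeoff.** Take $\gamma=0.95$ and $\varepsilon=0.01$, so values lie in $[0,20]$. Theorems 3.3 and 3.4 give the following bases.

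| Permitted loss $\tau$ | Optimal base |
|---|---|
| $(0,\,0.2]$ | $2$ |
| $(0.2,\,0.4]$ | $3/2$ |
| $(0.4,\,0.6]$ | $4/3$ |
| $(7.8,\,8]$ | $41/40$ |

The guarantee for bucketing is loss $8$ with base $2$. That base is attainable at every positive loss, while at loss $8$ the optimal base is $1.025$. These comparisons concern large action sets, as we have not optimized the leading constant.

## 5. Conclusion

We have determined the exponential cost of transitivity for predicates on $Q^*$-vectors, throughout the range $(1-\gamma)\tau+\varepsilon\le1/2$. At the loss guarantee of Abel et al. (2018), the cost is $\exp(\Theta((1-\gamma)|\mathcal A|))$ for large action sets. It is far below $2^{|\mathcal A|}$ at long horizons, but it remains exponential.

The lower bounds concern policies obtained by solving the abstract MDP. If one asks only that a good abstract policy exist, then $|\mathcal A|$ abstract states suffice. We leave open the exact polynomial factor in the cases excluded from Theorem 3.5, and an efficient deterministic construction of the coloring in Theorem 3.2.

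## References

Abel, D., Hershkowitz, D. E., and Littman, M. L. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.

Abel, D., Arumugam, D., Lehnert, L., and Littman, M. L. State abstractions for lifelong reinforcement learning. In *ICML*, 2018.

Hochbaum, D. S. and Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

Hutter, M. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650, 2016.

Li, L., Walsh, T. J., and Littman, M. L. Towards a unified theory of state abstraction for MDPs. In *ISAIM*, 2006.

Majeed, S. J. and Hutter, M. Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386, 2021.

Schmidt, J. P., Siegel, A., and Srinivasan, A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2), 1995.

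Vander Woude, J., Dixon, P., Pavan, A., Radcliffe, J., and Vinodchandran, N. V. Geometry of rounding. arXiv preprint, 2022.

Vander Woude, J., Dixon, P., Pavan, A., Radcliffe, J., and Vinodchandran, N. V. Neighborhood variants of the KKM lemma, Lebesgue covering theorem, and Sperner's lemma on the cube. arXiv:2306.12593, 2023a.

Vander Woude, J., Dixon, P., Pavan, A., Radcliffe, J., and Vinodchandran, N. V. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv preprint, 2023b.

## Appendix

### Theorem 3.1 (Colors per Cell)

*Proof.* Let $X$ be a color class. Set $e_i=1$ if some point of $X$ has $x_i=0$, and $e_i=0$ otherwise. When $e_i=1$, admissibility ensures that no point of $X$ has $x_i=n$. Thus $x\mapsto x+e$ maps $X$ injectively into $\{1,\dots,n\}^k$. Since $x\in Z(x+e)$, the class meets at least $|X|$ cells.

Summing over classes gives at least $(n+1)^k$ incidences between colors and cells. There are $n^k$ cells. □

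### Theorem 3.2 (Balanced Coloring)

*Proof.* Put $\ell=\lceil\log_2(2n/\beta)\rceil$ and $L_t=\ell t^3$. Independently for $t=1,\dots,k$, draw a function

$$h_t:\{0,1\}^{t-1}\to\{1,\dots,n\}$$

whose values are uniform and $L_t$-wise independent. Define successively

$$\sigma_t(x)=\mathbf 1\big[x_t\ge h_t(\sigma_1(x),\dots,\sigma_{t-1}(x))\big].$$

Property 1 is immediate.

For property 3, take each prime factor $r$ of $n$, with multiplicity, and draw an independent uniform polynomial of degree less than $L_t$ over $\mathbb F_{r^t}$. Evaluate it at an injective encoding of the argument of $h_t$, and keep one $\mathbb F_r$-coordinate. The resulting tuple is uniform on a set of size $n$ and has the required independence.

For property 2, let $P_t(z)$ be the set of prefixes $(\sigma_1(x),\dots,\sigma_t(x))$ with $x\in Z(z)$. It depends only on $z_1,\dots,z_t$ and $h_1,\dots,h_t$. Write $m_t=|P_t(z)|$, with $m_0=1$. A cell is a product set, so a prefix $u\in P_{t-1}(z)$ has two extensions if $h_t(u)=z_t$, and one otherwise. Hence

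$$m_t=m_{t-1}+X_t,\qquad X_t=|\{u\in P_{t-1}(z):h_t(u)=z_t\}|.$$

We bound $X_t$ by a factorial moment, following Schmidt et al. (1995). Conditional on $h_1,\dots,h_{t-1}$,

$$\mathbb E\big[X_t(X_t-1)\cdots(X_t-L_t+1)\big]\le(m_{t-1}/n)^{L_t}.$$

Markov's inequality, together with $1+y\ge2^y$ on $[0,1]$, gives

$$\Pr\Big[X_t\ge L_t+(1+t^{-2})\frac{m_{t-1}}n\Big]\le(1+t^{-2})^{-L_t}\le2^{-\ell t}\le\beta(2n)^{-t}.$$

There are only $n^t$ choices of $(z_1,\dots,z_t)$. By a union bound, with probability at least $1-\beta$ none of these events occurs for any $t$ or $z$. In that case, since $n\mu\ge2$,

$$m_t\le\mu\Big(1+\frac1{2t^2}\Big)m_{t-1}+L_t.$$

We have $\prod_{t\ge1}(1+1/(2t^2))\le e^{\pi^2/12}<3$ and $\sum_{t\ge1}t^3\mu^{-t}\le6(n+1)^4$. Unrolling the recurrence yields

$$m_k\le3\mu^k\big(1+6\ell(n+1)^4\big)\le C_{n,\beta}\,\mu^k.\qquad\square$$

### Corollary 3.2.1 (Sharp Neighborhood Sperner Bound)

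*Proof.* For the lower bound, restrict the coloring to the grid of spacing $1/n$ and apply Theorem 3.1. Each cell fits in an open ball of radius $\alpha$, because $1/n<2\alpha$.

For the upper bound, note that $n\ge2$. Define $f(y)=\lceil(n-1)y\rceil$ for $0\le y<1$, and $f(1)=n$. If $f(y')-f(y)\ge2$, then $y'-y\ge1/(n-1)\ge2\alpha$. Applied coordinatewise, $f$ therefore maps the part of any open ball of radius $\alpha$ lying in the cube into a single cell. It also maps opposite faces to opposite faces. Compose it with a coloring satisfying Theorem 3.2 for $\beta=1/2$. □

### Theorem 3.3 (Upper Bound)

*Proof.* Let $\eta=(1-\gamma)\xi/2$, and draw $\sigma$ from Theorem 3.2 with $k=|\mathcal A|$. For $q\in\mathbb R^{\mathcal A}$, let $i(q)$ be its first maximizing action, and define

$$b(q)=\eta\Big\lceil\frac{\max_aq_a}{\eta}\Big\rceil,\qquad x_a(q)=\min\Big\{n,\max\Big\{0,\Big\lceil\frac{b(q)-q_a-\xi}{\varepsilon}\Big\rceil\Big\}\Big\}.$$

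The color of $q$ is $\big(b(q),i(q),\sigma(x(q))\big)$. By construction,

$$x_a(q)=0\iff b(q)-q_a\le\xi,\qquad x_a(q)<n\iff b(q)-q_a\le\theta.\tag{2}$$

*Ratio.* Consider a set of vectors of diameter at most $\varepsilon$. On this set, $b$ takes at most $\varepsilon/\eta+2\le4\varepsilon/((1-\gamma)\xi)$ values, and $i$ takes at most $|\mathcal A|$. For fixed $b$, each coordinate of $x$ varies by at most one, so the points $x(q)$ lie in one cell. Applying property 2 of Theorem 3.2 to each part of $\mathcal S_\varepsilon(M)$ proves the ratio bound.

*Loss.* Fix an MDP and a weighting, and write $\phi=\phi_p$. Put

$$\bar Q(c,a)=\sum_{s\in c}w(s)Q^*(s,a),\qquad E=\max_s|V_\phi(\phi(s))-V^*(s)|.$$

The Bellman equations give $|Q_\phi(c,a)-\bar Q(c,a)|\le\gamma E$. The members of $c$ share an optimal action $i$, and their values lie in a common interval $[b-\eta,b]$. Thus $\max_a\bar Q(c,a)=\bar Q(c,i)\in[b-\eta,b]$. It follows that $E\le\gamma E+\eta$, so $E\le\eta/(1-\gamma)$.

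Suppose $a$ is optimal at $c$ in the abstract MDP. Then

$$\bar Q(c,a)\ge\bar Q(c,i)-2\gamma E\ge b-\frac{1+\gamma}{1-\gamma}\,\eta\ge b-\xi.$$

By (2), some member of $c$ has $x_a=0$. The bit $\sigma_a$, which is common to all members, is therefore $0$. Consequently no member has $x_a=n$, and (2) gives $V^*(s)-Q^*(s,a)\le\theta$ for every $s\in c$.

Every optimal abstract policy $\pi$ thus satisfies $\|V^*-V^\pi\|_\infty\le\theta+\gamma\|V^*-V^\pi\|_\infty$. Its loss is at most $\theta/(1-\gamma)=\tau$. □

### Theorem 3.4 (Lower Bound)

Fix a predicate $p$ with loss at most $\tau$. We may assume $\rho_\varepsilon(p)<\infty$. All weightings below are uniform, and $\phi=\phi_p$. Put

$$v_0=\frac1{2(1-\gamma)},\qquad G=\{g\in[0,\tfrac12]^{\mathcal A}:\min_ag_a=0\}.$$

By the color of $g\in G$ we mean the color of $(v_0-g_a)_a$. An absorbing state with rewards $\frac12-g_a$ has exactly this $Q^*$-vector, and we say that it *realizes* $g$. An MDP of such states whose vectors have diameter at most $\varepsilon$ has $|\mathcal S_\varepsilon|=1$. Hence

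$$\text{a subset of $G$ of diameter at most $\varepsilon$ has at most $\rho_\varepsilon(p)$ colors.}\tag{3}$$

Call $t\ge0$ *safe* if there are no $g,g'\in G$ of the same color and action $a$ with $g_a\le t$ and $g'_a>\theta$.

We use the following construction to prove that numbers are safe. Let $g,g'\in G$ have the same color, and fix an action $a$. Take a finite set $U$ of absorbing states, including states $u^+,u^-$ with optimal values in $[v_0-\varepsilon,v_0]$. Form the MDP $M_N$ by adding:

- an absorbing state $y$ realizing $g'$;
- $N$ identical states at which $a$ leads to $u^+$ and every other action leads to $u^-$.

At each of the $N$ copies, an action $a'$ with successor $u$ has reward

$$v_0-g_{a'}-\gamma V^*(u)=\tfrac12-g_{a'}+\gamma(v_0-V^*(u))\in[0,1].$$

The copies have $Q^*$-vector $(v_0-g_{a'})_{a'}$, so they share an abstract state with $y$. Write $\mathrm{err}(u)=V_\phi(\phi(u))-V^*(u)$.

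**Lemma A.1.** *Suppose that $\mathrm{err}(u^+)-\mathrm{err}(u^-)\ge\Delta$ in $M_N$ for every $N$, and that $g_a<\gamma\Delta$. Then $g'_a\le\theta$.*

*Proof.* The value $Q_\phi(\phi(y),a')$ is an average, over the members of $\phi(y)$, of the reward plus the discounted abstract value of the successor. Each copy contributes $v_0-g_{a'}+\gamma\,\mathrm{err}(u)$, where $u$ is its successor. Its contribution for $a$ exceeds that for any other action by at least $\gamma\Delta-g_a>0$.

There are at most $|U|+1$ other members, and their contributions lie in $[0,1/(1-\gamma)]$. For large $N$, the action $a$ is therefore uniquely optimal at $\phi(y)$. Repeating it at $y$ loses $g'_a/(1-\gamma)$, which must be at most $\tau$. □

**Lemma A.2.** *Some $t>0$ is safe.*

*Proof.* For $v\in[v_0-\varepsilon,v_0]$, an absorbing state with constant reward $(1-\gamma)v\in[0,1]$ has $Q^*$-vector $(v,\dots,v)$. These vectors form a set of diameter $\varepsilon$, so they receive finitely many colors. Two of them, with values $v<v'$, share a color.

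Let $U$ consist of the corresponding states, with $V^*(u^+)=v$ and $V^*(u^-)=v'$. They lie in the same abstract state, so $\mathrm{err}(u^+)-\mathrm{err}(u^-)=v'-v$ in every $M_N$. By Lemma A.1, every $t\in[0,\gamma(v'-v))$ is safe. □

*Proof of Theorem 3.4.* Since $n\varepsilon<\theta+\varepsilon\le\frac12$, we can choose a safe $t>0$ with $t+n\varepsilon\le\frac12$. Let $k=|\mathcal A|-1$, and give $x\in\{0,\dots,n\}^k$ the color of

$$(0,\;t+\varepsilon x_1,\dots,t+\varepsilon x_k)\in G.$$

This coloring is admissible, because $t$ is safe and $t+n\varepsilon>\theta$. By Theorem 3.1, some cell has at least $\mu^k$ colors. Its vectors have diameter $\varepsilon$, so (3) completes the proof. □

### Theorem 3.5 (Exact Order)

*Proof.* Theorem 3.3 gives the upper bound. For the lower bound we retain the preceding notation, and we may assume $|\mathcal A|\ge3$. Since $\theta/\varepsilon$ is not an integer, $n\varepsilon>\theta$.

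Let $t^*$ be the supremum of the safe numbers. Every number in $[0,t^*)$ is safe, and $t^*>0$ by Lemma A.2. Taking $g=g'$ in the definition shows that $t^*\le\theta$.

*Case 1: $t^*>\varepsilon$.* Then $n\ge2$ and $\varepsilon$ is safe. The vectors $(0,\varepsilon+\varepsilon x_1,\dots,\varepsilon+\varepsilon x_{|\mathcal A|-1})$ define an admissible coloring of $\{0,\dots,n-1\}^{|\mathcal A|-1}$. Theorem 3.1 and (3) give

$$\rho_\varepsilon(p)\ge\Big(1+\frac1{n-1}\Big)^{|\mathcal A|-1}=\Omega\big(|\mathcal A|\mu^{|\mathcal A|}\big).$$

*Case 2: $t^*\le\varepsilon$.* Since $\gamma>1/2$, there is an integer $m$, depending only on $\gamma$, with

$$H=\frac{\gamma(1-1/m)}{1-\gamma}>1.$$

Choose $t\in(t^*/H,t^*)$. For $i\in\mathcal A$ and $x\in\{0,\dots,n\}^{\mathcal A\setminus\{i\}}$, define $g^{i,x}\in G$ by

$$g^{i,x}_i=0,\qquad g^{i,x}_a=\max\{t,\varepsilon x_a\}\quad(a\ne i).$$

For each fixed $i$, this defines an admissible coloring of the grid. Its $2^{|\mathcal A|-1}\ge4$ corners have distinct colors, so $G$ has at least four colors.

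Call a color *heavy* if it contains vectors $g^{i,x}$ for at least $m$ different indices $i$. We claim that at most one color is heavy.

Suppose two colors are heavy. Take any $g,g'\in G$ of a common color $C$, and any action $a$ with $g_a<Ht$. Choose a heavy color $C'\ne C$ and a third color $C''$ occurring in $G$. Let $U$ consist of:

- $m$ absorbing states realizing vectors $g^{i,x}$ of color $C'$ with distinct indices $i$, one of which is designated $u^-$;
- one absorbing state $u^+$ realizing a vector of color $C''$.

All these states have optimal value $v_0$. In $M_N$, the state $u^+$ is alone in its abstract state, so $\mathrm{err}(u^+)=0$. The other $m$ states form an absorbing abstract state. Every action has gap at least $t$ at all but at most one of them, so

$$\mathrm{err}(u^-)\le-\frac{(1-1/m)t}{1-\gamma}.$$

Lemma A.1 applies with $\gamma\Delta=Ht$ and gives $g'_a\le\theta$. Thus every number in $[0,Ht)$ is safe. This contradicts $Ht>t^*$ and proves the claim.

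Now choose $z$ uniformly from $\{1,\dots,n\}^{\mathcal A}$ and consider the box

$$B_z=\prod_a[(z_a-1)\varepsilon,\;z_a\varepsilon].$$

Write $z_{-i}$ for $z$ with coordinate $i$ deleted. If $z_i=1$, then $B_z$ contains $g^{i,x}$ for every $x\in Z(z_{-i})$, because $t\le\varepsilon$.

Count the pairs $(i,C)$ such that $z_i=1$ and $C$ is a non-heavy color of one of these vectors. For each $i$, the event $z_i=1$ has probability $1/n$ and is independent of $z_{-i}$. By Theorem 3.1 and the claim, the expected number of pairs is at least

$$\frac{|\mathcal A|}{n}\big(\mu^{|\mathcal A|-1}-1\big).$$

A non-heavy color occurs in fewer than $m$ pairs. Applying (3) to $B_z\cap G$ for a suitable $z$ yields

$$\rho_\varepsilon(p)\ge\frac{|\mathcal A|}{nm}\big(\mu^{|\mathcal A|-1}-1\big)=\Omega\big(|\mathcal A|\mu^{|\mathcal A|}\big).\qquad\square$$
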